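# SOLVABILITY OF A QUASILINEAR BOUNDARY VALUE PROBLEM WITHOUT SPECTRAL GAPS: ALMOST EVERY PARAMETER AND GENERIC DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study $-\Delta_pu=\lambda|u|^{p-2}u+h(x,u)$ with zero boundary values on a bounded Lipschitz domain, for $1<p<\infty$, with no hypothesis on the spectrum and no Landesman–Lazer condition. Let $\Lambda$ be the discrete set of minimax eigenvalues. For each bounded Carathéodory function $h$, the problem is solvable for almost every $\lambda$, with a measure estimate of optimal order. For $p\ne2$ and each $\lambda\notin\Lambda$, it is solvable for an open dense set of forcing terms $h=f\in W^{-1,p'}$. For a residual set of bounded continuous $h$, in the uniform norm, it is solvable for all $\lambda\notin\Lambda$ at once.

**KEYWORDS:** $p$-Laplacian; Fredholm alternative; Resonance; Minimax eigenvalues; Topological degree.

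**AMS Subject Classification:** 35J92; 35P30; 47H11.

## 1. INTRODUCTION

This paper concerns the problem

$$
\begin{cases}-\Delta_pu=\lambda|u|^{p-2}u+h(x,u)&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega,\end{cases}\tag{1.1}
$$

where $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $1<p<\infty$, $\lambda\in\mathbb R$, and $h$ is a bounded Carathéodory function. Solutions are weak solutions in $X=W_0^{1,p}(\Omega)$. We write $\|u\|=\|\nabla u\|_p$ and $p'=p/(p-1)$.

A number $\lambda$ is an *eigenvalue* if (1.1) with $h=0$ has a nonzero solution. Let $M=\{u\in X:\|u\|_p=1\}$ and

$$
\lambda_k=\inf\Big\{\max_{z\in S^{k-1}}\|\gamma(z)\|^p:\ \gamma:S^{k-1}\to M\text{ odd and continuous}\Big\},\qquad \Lambda=\{\lambda_k:k\ge1\}.
$$

These numbers are eigenvalues [9], and $\lambda_1$ is the principal one.

Afrouzi, Hadjian, Shakeri and Mirzapour [2] used degree theory to solve (1.1) for $\lambda<\lambda_1$. Their a priori bound works whenever $\lambda$ is not an eigenvalue, which is the classical nonlinear Fredholm alternative [10]. At an arbitrary eigenvalue, Drábek and Robinson [9] obtained a solution under a Landesman–Lazer condition on all the corresponding eigenfunctions. Finer results are known at $\lambda_1$ [5, 7, 8, 16] and in dimension one [13].

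Beyond $\lambda_2$ these hypotheses are hard to check. Eigenvalues outside $\Lambda$ exist ([6, Remark 3.3]; see also [18]). Finiteness results for the lower spectrum are available for $p$ near $2$ [17], but [18] lists discreteness as the main open problem of the subject. For a general domain with $N\ge2$ and a given $p\neq2$, we know of no published result that guarantees even one non-eigenvalue above $\lambda_2$.

We show that much of the Fredholm alternative holds however large the spectrum may be.

* For every $h$, (1.1) is solvable for almost every $\lambda$. The size of the set where no solution of moderate norm exists is controlled by the sequence $\lambda_k$ alone (Theorem 2.4).
* If $p\ne2$ and $\lambda\notin\Lambda$, the range of $u\mapsto-\Delta_pu-\lambda|u|^{p-2}u$ contains an open dense subset of $X^*$, even when $\lambda$ is an eigenvalue (Theorem 3.1).
* For a residual set of bounded continuous $h$, (1.1) is solvable for every $\lambda\notin\Lambda$ (Theorem 4.1).

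In particular, the values of $\lambda$ at which solvability fails for an open set of data form a discrete set. We do not prove surjectivity, and the null set in the first statement may depend on $h$.

Section 2 combines the linking of [9] with the monotonicity trick of Struwe [15] and Jeanjean [11]. Section 3 replaces the degree on large balls, which is unavailable at an eigenvalue, by a local degree at suitably constructed points. Section 4 uses pinning by small potentials, an idea familiar from wiggly energies [1]. Generic results in the forcing term, for superlinear problems, go back to Bahri [4].

## 2. MAIN RESULTS

We first state the tools we need. An operator $T:X\to X^*$ satisfies $(S_+)$ if $u_j\rightharpoonup u$ and $\limsup\langle Tu_j,u_j-u\rangle\le0$ imply $u_j\to u$.

**Theorem 2.1** (Skrypnik [14]). *Let $B$ be an open ball centred at $0$. A bounded continuous $(S_+)$ operator $T$ without zeros on $\partial B$ has an integer degree $\deg(T,B,0)$. The degree is odd if $T$ is odd. It is constant along affine homotopies of such operators without zeros on $\partial B$. If it is nonzero, $T$ has a zero in $B$.*

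**Theorem 2.2** ([12, Chapter 4]). *If $u\in X$, $\|u\|\le K$ and $|\Delta_pu|\le K(1+|u|^{p-1})$, then $\|u\|_{C^\alpha(\overline\Omega)}\le C$. Here $\alpha>0$ and $C$ depend only on $K,p,\Omega$.*

Applying this to $u/(1+\|u\|_p)$ shows that solutions of (1.1) are continuous on $\overline\Omega$ and satisfy

$$
\|u\|_\infty\le C(1+\|u\|_p),\tag{2.1}
$$

with $C$ uniform for bounded $\lambda$ and $\sup|h|$.

Put $T_\lambda u=-\Delta_pu-\lambda|u|^{p-2}u$ and $H(x,s)=\int_0^sh(x,t)\,dt$. The solutions of (1.1) are the critical points of

$$
\Phi_\lambda(u)=\frac1p\big(\|u\|^p-\lambda\|u\|_p^p\big)-\int_\Omega H(x,u)\,dx .
$$

Both $T_\lambda$ and $\Phi_\lambda'$ are bounded, continuous and $(S_+)$; see [2, Lemma 2.2]. Hence a bounded sequence with $\Phi'_{\mu_j}(u_j)\to0$ and $\mu_j\to\lambda$ has a subsequence converging to a solution of (1.1). For $\lambda<\lambda_1$, the functional $\Phi_\lambda$ is coercive and has a minimizer.

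**Lemma 2.3.** *The sequence $\lambda_k$ is nondecreasing, and $\lambda_k\ge ck^{p/N}$ for some $c>0$.*

*Proof.* Monotonicity follows by restricting odd maps to an equator. Enclose $\Omega$ in a cube and divide it into $n^N$ equal cubes. If $k>n^N$, the Borsuk–Ulam theorem gives, for each odd $\gamma$, a function $\gamma(z)$ with mean zero on every small cube. By Poincaré's inequality, $\|\gamma(z)\|^p\ge cn^p$. □

Fix $m>0$ with $m\ge|\Omega|^{1/p'}\sup|h|$, so that $|\int H(x,u)|\le m\|u\|_p$.

**Theorem 2.4.** *For $\varepsilon>0$, let $E_\varepsilon$ be the set of $\lambda$ for which (1.1) has no solution with $\|u\|_p^{p-1}\le m/\varepsilon$. Then*

$$
\big|E_\varepsilon\cap(-\infty,\lambda_{k+1}]\big|\le(2pk+1)\,\varepsilon\qquad(k\ge0).\tag{2.2}
$$

*In particular, (1.1) has a solution for almost every $\lambda\in\mathbb R$.*

The proof rests on an estimate between consecutive minimax values. No assumption is made about other eigenvalues lying there.

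**Lemma 2.5.** *Let $\lambda_k<\alpha<\beta<\lambda_{k+1}$ and $R>0$. The set of $\lambda\in[\alpha,\beta]$ for which (1.1) has no solution with $\|u\|_p\le R$ has measure at most*

$$
(p-1)\,m^{p'}R^{-p}\Big[(\alpha-\lambda_k)^{-\frac1{p-1}}+(\lambda_{k+1}-\beta)^{-\frac1{p-1}}\Big].
$$

*Proof.* The set is relatively open, by the compactness property above. Put

$$
\kappa(d)=\max_{t\ge0}\Big(mt-\frac{dt^p}{p}\Big)=\frac{m^{p'}}{p'}\,d^{-\frac1{p-1}}.
$$

Choose an odd map $\gamma:S^{k-1}\to M$ with $a:=\max\|\gamma\|^p<\alpha$. Then choose $t_0>0$ so large that $\Phi_\alpha(t_0\gamma)\le-\kappa(\lambda_{k+1}-\beta)-2$. Let $\Gamma$ consist of the continuous maps from the closed unit ball of $\mathbb R^k$ to $X$ that equal $t_0\gamma$ on $S^{k-1}$. Set

$$
c(\lambda)=\inf_{g\in\Gamma}\max\,\Phi_\lambda\circ g,\qquad\lambda\in[\alpha,\beta].
$$

Every $g\in\Gamma$ meets the cone $\{\|u\|^p\ge\lambda_{k+1}\|u\|_p^p\}$. Otherwise $g/\|g\|_p$, viewed on a hemisphere and extended oddly, would be a map $S^k\to M$ contradicting the definition of $\lambda_{k+1}$. This gives the lower bound in

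$$
-\kappa(\lambda_{k+1}-\beta)\le c(\lambda)\le\kappa(\alpha-a),\tag{2.3}
$$

and the radial extension of $t_0\gamma$ gives the upper bound. The function $c$ is nonincreasing.

We claim that if $c'(\lambda)$ exists and $-c'(\lambda)<R^p/p$, then there is a solution with $\|u\|_p\le R$. Suppose there is none, and write $c=c(\lambda)$. The set

$$
Z=\{u:\|u\|_p\le R,\ |\Phi_\lambda(u)-c|\le1\}
$$

is bounded in $X$, so $\|\Phi_\lambda'\|\ge\rho>0$ on $Z$. Fix $R_1<R_2<R$ with $-c'(\lambda)<R_1^p/p$.

A cut-off pseudo-gradient field gives a flow $\sigma_t$ of speed at most one that does not increase $\Phi_\lambda$ and fixes all points outside $Z$. It can be chosen to decrease $\Phi_\lambda$ at rate at least $\rho/2$ on

$$
\{u:\|u\|_p\le R_2,\ |\Phi_\lambda(u)-c|\le1/2\}.
$$

It fixes $t_0\gamma(S^{k-1})$, by (2.3) and the choice of $t_0$.

For small $\delta>0$, take $g\in\Gamma$ with $\max\Phi_{\lambda-\delta}\circ g\le c(\lambda-\delta)+\delta^2$. Let $u$ lie in the image of $g$ and satisfy $\Phi_\lambda(u)\ge c$. Then

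$$
\frac\delta p\|u\|_p^p=\Phi_{\lambda-\delta}(u)-\Phi_\lambda(u)\le c(\lambda-\delta)-c+\delta^2\le\frac\delta pR_1^p .
$$

So $\|u\|_p\le R_1$, and also $\Phi_\lambda(u)\le c+\delta R^p/p$.

Run the flow for time $t=2\delta R^p/\rho$. For small $\delta$, the trajectory of $u$ stays in $\{\|\cdot\|_p\le R_2\}$. Its energy therefore either falls below $c-1/2$ or decreases by at least $\delta R^p$. In both cases it ends below $c$. The remaining points of the image start below $c$. Thus $\sigma_t\circ g\in\Gamma$ has maximal energy less than $c$, a contradiction. This proves the claim.

The measure to be estimated is consequently at most

$$
pR^{-p}\int_\alpha^\beta(-c')\,d\lambda\le pR^{-p}\big(c(\alpha)-c(\beta)\big).
$$

Apply (2.3) and let $a\to\lambda_k$. □

*Proof of Theorem 2.4.* If $\lambda\le\lambda_1-\varepsilon$, a solution exists, and testing with it gives $\varepsilon\|u\|_p^p\le m\|u\|_p$. Hence $|E_\varepsilon\cap(-\infty,\lambda_1]|\le\varepsilon$.

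If $\lambda_{j+1}-\lambda_j>2\varepsilon$, use Lemma 2.5 with $\alpha=\lambda_j+\varepsilon$, $\beta=\lambda_{j+1}-\varepsilon$ and $R^{p-1}=m/\varepsilon$. Its bound equals $2(p-1)\varepsilon$, so

$$
|E_\varepsilon\cap[\lambda_j,\lambda_{j+1}]|\le2p\varepsilon.
$$

This inequality is trivial for shorter intervals. Summing proves (2.2). The last assertion follows by letting $\varepsilon\to0$ and using Lemma 2.3. □

Away from $\Lambda$, the bound in Lemma 2.5 decays like $R^{-p}$, whereas changing $\lambda$ affects the equation only to order $R^{p-1}$. This yields approximate solutions at *every* $\lambda\notin\Lambda$.

**Corollary 2.6.** *For $\lambda\notin\Lambda$ and $\varepsilon>0$, there is $w\in X\cap C(\overline\Omega)$ such that*

$$
T_\lambda w=h(x,w)+r,\qquad\|r\|_\infty<\varepsilon .
$$

*Proof.* We may assume $\lambda_k<\lambda<\lambda_{k+1}$. Fix $[\alpha,\beta]\subset(\lambda_k,\lambda_{k+1})$ with $\lambda$ in its interior. For small $\delta$, Lemma 2.5 provides a parameter $\mu$ with $|\mu-\lambda|\le\delta$ and a corresponding solution $w$ with $\|w\|_p\le C\delta^{-1/p}$. By (2.1), the function $r=(\mu-\lambda)|w|^{p-2}w$ satisfies $\|r\|_\infty\le C\delta^{1/p}$. □

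## 3. THE CASE $h=f(x)$ AND $p\ne2$

**Theorem 3.1.** *Let $p\ne2$. For every $\lambda\in\mathbb R$, the interior of $T_\lambda(X)$ is dense in $T_\lambda(X)$. If $\lambda\notin\Lambda$, this interior is dense in $X^*$.*

For $\lambda\le0$ the operator is onto, by minimization, so assume $\lambda>0$. Call $w\in X$ *admissible* if:

(a) $w$ is Lipschitz and $|\nabla w|\ge c>0$ almost everywhere;

(b) when $p<2$, there is $C$ such that, for all small $\varepsilon>0$ and all $\psi\in W_0^{1,1}(\Omega)$,

$$
\int_{\{|w|<\varepsilon\}}|w|^{p-2}|\psi|\le C\varepsilon^{p-1}\|\nabla\psi\|_1.
$$

By (a), $w\ne0$ almost everywhere. Let $a(\xi)=|\xi|^{p-2}\xi$, for vectors or scalars. The eigenvalues of the derivative $A(\xi)=Da(\xi)$ are comparable to $|\xi|^{p-2}$. On $\mathcal H=H_0^1(\Omega)$ consider the quadratic form

$$
Q_w(\varphi)=\int A(\nabla w)\nabla\varphi\cdot\nabla\varphi-\lambda(p-1)\int|w|^{p-2}\varphi^2 .
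$$

The first integral is an equivalent squared norm. The second is weakly sequentially continuous, by Rellich's theorem and, if $p<2$, by (b) with $\psi=\varphi^2$. Consequently $Q_w$ is coercive on any closed subspace on which it is positive definite. We call $w$ *nondegenerate* if the bilinear form of $Q_w$ has trivial kernel.

**Lemma 3.2.** *Admissible nondegenerate functions are dense in $X$.*

*Proof.* *Step 1: admissibility.* Continuous, compactly supported functions that are affine on finitely many simplices, and zero elsewhere, are dense in $X$. Given such a function $v$, put $w=v+\delta d$, where $d=\operatorname{dist}(\cdot,\partial\Omega)$ and $\delta>0$ is small. Since $|\nabla d|=1$ almost everywhere, (a) holds.

To check (b), extend $\psi$ by zero. On almost every line in a given direction, $\sup|\psi|$ is at most the integral of $|\nabla\psi|$ along that line. There are three kinds of regions.

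* On a simplex where $\nabla v\ne0$, the function $w$ increases at a rate bounded below along lines parallel to $\nabla v$. The integral of $|w|^{p-2}\mathbf 1_{\{|w|<\varepsilon\}}$ on each such segment is therefore at most $C\varepsilon^{p-1}$.
* On a simplex where $v$ is a nonzero constant, $|w|$ is bounded below.
* Elsewhere $w=\delta d$. The relevant points lie in finitely many Lipschitz boundary charts, where $d$ is comparable to the vertical distance to the boundary. The same bound then holds along vertical lines.

Fubini's theorem gives (b).

*Step 2: removing the kernel.* Write $Q=Q_w$ and take a $Q$-orthogonal decomposition

$$
\mathcal H=\mathcal H_-\oplus\mathcal H_0\oplus\mathcal H_+.
$$

Here $\mathcal H_0$ is the kernel, $Q$ is negative definite on $\mathcal H_-$ and coercive on $\mathcal H_+$, and the first two spaces have finite dimension. Assume $\mathcal H_0\ne0$.

Choose finitely many points in $\{w\ne0\}$ that are Lebesgue points of the gradients of a basis of $\mathcal H_0$. Choose them so that no nonzero element of $\mathcal H_0$ has zero gradient at all of them. Let $D$ be the union of the balls of small radius $r$ about these points. Then

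$$
B(\varphi)=\int_DA(\nabla w)\nabla\varphi\cdot\nabla\varphi
$$

is positive definite on $\mathcal H_0$.

Fix $K\ge2\|\nabla w\|_\infty$ so large that, for $K/2\le|\xi|\le2K$ and almost every $x$,

$$
A(\xi)\ge2A(\nabla w(x))\quad\text{if }p>2,\qquad A(\xi)\le\tfrac12A(\nabla w(x))\quad\text{if }p<2.
$$

This is where $p\ne2$ is used. For $\tau>0$ set

$$
\widetilde w=w+K\operatorname{dist}\big(\cdot,(\mathbb R^N\setminus D)\cup\tau\mathbb Z^N\big).
$$

Then $K/2\le|\nabla\widetilde w|\le2K$ almost everywhere in $D$, and $\|\widetilde w-w\|=K|D|^{1/p}$. Moreover $\widetilde w\to w$ uniformly as $\tau\to0$. Since $|w|$ is bounded below on $D$, the function $\widetilde w$ is admissible for small $\tau$.

Up to errors $o(1)\|\nabla\varphi\|_2^2$ as $\tau\to0$, we have

$$
\begin{aligned}Q+B&\le Q_{\widetilde w}\le Q+C_1B&&\text{if }p>2,\\ Q-(1-c_1)B&\le Q_{\widetilde w}\le Q-\tfrac12B&&\text{if }p<2,\end{aligned}
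$$

where $C_1$ and $c_1\in(0,1)$ do not depend on $r$ or $\tau$.

If $p>2$, the lower form is coercive on $\mathcal H_0\oplus\mathcal H_+$. The upper form is negative definite on $\mathcal H_-$ when $r$ is small.

If $p<2$, the upper form is negative definite on $\mathcal H_-\oplus\mathcal H_0$. The lower form is positive definite, hence coercive, on $\mathcal H_+$ when $r$ is small. Indeed, suppose it is nonpositive at $\varphi_r\in\mathcal H_+$ along a sequence $r\to0$, with $\int|w|^{p-2}\varphi_r^2=1$. These functions are bounded in $\mathcal H$, since $c_1>0$. Any weak limit is a nonzero element of $\mathcal H_+$. Lower semicontinuity outside arbitrarily small balls gives $Q\le0$ at this element, which is impossible.

Choose $r$ small and then $\tau$ small. In both cases $Q_{\widetilde w}$ is negative definite on one subspace and positive definite on a complement. If $\varphi_-+\varphi_+$ belongs to its kernel, pairing with $\varphi_+-\varphi_-$ gives $Q_{\widetilde w}(\varphi_+)=Q_{\widetilde w}(\varphi_-)$. Both components therefore vanish. □

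**Lemma 3.3.** *If $w$ is admissible and nondegenerate, then $T_\lambda w$ is an interior point of $T_\lambda(X)$.*

*Proof.* Put $F(v)=T_\lambda(w+v)-T_\lambda w$. We claim that

$$
F(v)-tF(-v)\ne0\qquad\text{for }t\in[0,1]\text{ and all sufficiently small }v\ne0.\tag{3.1}
$$

Granting this, $F$ is homotopic on a small sphere to the odd operator $F(v)-F(-v)$, through bounded continuous $(S_+)$ operators. Its degree is thus odd. By $(S_+)$, the norm of $F$ is bounded below on that sphere. So $F-f$ has the same degree for all small $f\in X^*$, and the lemma follows.

Suppose (3.1) fails along $v_j\to0$, $v_j\ne0$, with $t_j\to t$. Recall that $(a(\xi+\eta)-a(\xi))\cdot\eta$ is comparable to $(|\xi|+|\eta|)^{p-2}|\eta|^2$. Put $n(s)=(1+s)^{p-2}s^2$. Testing with $v_j$ and using (a) gives

$$
\theta_j^2:=\int n(|\nabla v_j|)\le C\int(|w|+|v_j|)^{p-2}v_j^2.\tag{3.2}
$$

Here $0<\theta_j\to0$. The functions $\varphi_j=v_j/\theta_j$ are bounded in $W_0^{1,q}$, where $q=\min(p,2)$; for $p<2$ this follows from Hölder's inequality. Along a subsequence, $\varphi_j\to\varphi$ weakly in this space, strongly in $L^q$, and almost everywhere.

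*The principal terms.* Let $G_j=\{|\nabla v_j|\le\theta_j^{1/2}\}$. Outside $G_j$,

$$
|a(\nabla w\pm\nabla v_j)-a(\nabla w)|+|\nabla v_j|\le C\theta_j^{-1/2}n(|\nabla v_j|).
$$

After division by $\theta_j$, the integral of the left side over the complement of $G_j$ tends to zero. Also, $\mathbf 1_{G_j}\nabla\varphi_j$ is bounded in $L^2$, so it converges weakly there to $\nabla\varphi$. Since $\Omega$ is Lipschitz, $\varphi\in\mathcal H$. Taylor expansion on $G_j$ now gives

$$
\theta_j^{-1}\big(a(\nabla w\pm\nabla v_j)-a(\nabla w)\big)\rightharpoonup\pm A(\nabla w)\nabla\varphi\quad\text{in }L^1.\tag{3.3}
$$

*The lower order terms.* We show that $\varphi\ne0$ and

$$
\theta_j^{-1}\big(a(w\pm v_j)-a(w)\big)\to\pm(p-1)|w|^{p-2}\varphi\quad\text{in }L^1_{\rm loc}.\tag{3.4}
$$

The convergence holds almost everywhere, so (3.4) requires only local equi-integrability.

Let $p>2$. The right side of (3.2) is at most $C\int(v_j^2+|v_j|^p)$. For every $\delta>0$, compactness of the embedding $X\subset L^p$ gives

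$$
\|v_j\|_p^p\le\delta\|v_j\|^p+C_\delta\|v_j\|_2^p\le\delta\theta_j^2+C_\delta\|v_j\|_2^p.
$$

Thus $\theta_j^2\le C\|v_j\|_2^2$, and $\varphi\ne0$. The left side of (3.4) is bounded by $C(|\varphi_j|+|v_j|^p/\theta_j)$, and the second term tends to zero in $L^1$. This proves (3.4).

Let $p<2$. The function $n(s)/s$ is increasing, $n'(s)\le2n(s)/s$, and $n(Ls)\le L^2n(s)$ for $L\ge1$. Distinguishing the cases $y\le\delta s$ and $y>\delta s$, we obtain

$$
n'(s)y\le2\delta n(s)+2\delta^{-1}n(y)\qquad(0<\delta<1).
$$

Apply the $L^1$ Poincaré inequality to $n(|v_j|)$, and take $\delta$ small. It follows that $\psi_j=\theta_j^{-2}n(|v_j|)$ is bounded in $W_0^{1,1}$, and hence equi-integrable. Since $w$ is bounded,

$$
b_j:=(|w|+|v_j|)^{p-2}\varphi_j^2\le C|w|^{p-2}\psi_j.
$$

By (b), the sequence $b_j$ is equi-integrable too. Passing to the limit in (3.2) yields $1\le C\int|w|^{p-2}\varphi^2$, so $\varphi\ne0$. The left side of (3.4) is bounded by $C(|w|^{p-2}+b_j)$, and $|w|^{p-2}$ is locally integrable by (b). This proves (3.4).

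Finally, divide $F(v_j)-t_jF(-v_j)=0$ by $\theta_j$ and test with $\zeta\in C_c^\infty(\Omega)$. By (3.3) and (3.4), $(1+t)Q_w(\varphi,\zeta)=0$. This contradicts nondegeneracy. □

*Proof of Theorem 3.1.* The first assertion follows from Lemmas 3.2 and 3.3 and the continuity of $T_\lambda$. If $\lambda\notin\Lambda$, Corollary 2.6 puts every $f\in L^\infty(\Omega)$ in the closure of $T_\lambda(X)$. Since $L^\infty(\Omega)$ is dense in $X^*$, the second assertion follows. □

## 4. THE CASE OF A GENERIC NONLINEARITY

Let $\mathcal C$ be the Banach space of bounded continuous functions on $\overline\Omega\times\mathbb R$, with the uniform norm.

**Theorem 4.1.** *Let $1<p<\infty$. For each compact $I\subset\mathbb R\setminus\Lambda$, there is an open dense subset of $\mathcal C$ on which (1.1) is solvable for all $\lambda\in I$. Consequently, for every $h$ in a dense $G_\delta$ subset of $\mathcal C$, (1.1) is solvable for all $\lambda\notin\Lambda$.*

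Say that $h\in\mathcal C$ is *pinned* on a compact interval $J$ if there are $w\in C(\overline\Omega)$, $\eta>0$, and a bounded continuous function $g$ on $J\times\overline\Omega\times\mathbb R$ with the following two properties.

(i) $g(\lambda,x,s)=\lambda|s|^{p-2}s+h(x,s)$ whenever $|s-w(x)|<\eta$.

(ii) For each $\lambda\in J$, every global minimizer $u$ of

$$
\Psi_\lambda(u)=\frac1p\|u\|^p-\int_\Omega\int_0^{u(x)}g(\lambda,x,s)\,ds\,dx
$$

satisfies $\|u-w\|_\infty<\eta$.

Minimizers exist because $g$ is bounded. So if $h$ is pinned on $J$, then (1.1) is solvable for all $\lambda\in J$.

**Lemma 4.2.** *Let $h$ be pinned on $J$. Let $\rho_j$ be bounded in $\mathcal C$, with $\int_0^s\rho_j(x,t)\,dt\to0$ uniformly on bounded sets. Then $h+\rho_j$ is pinned on $J$ for all large $j$.*

*Proof.* Keep $w$ and $\eta$, and replace $g$ by $g+\rho_j$. If (ii) fails along a subsequence, there are parameters $\mu_j\to\lambda\in J$ and minimizers $u_j$ of the perturbed functionals with $\|u_j-w\|_\infty\ge\eta$. Their $p$-Laplacians are uniformly bounded. By Theorem 2.2, a subsequence converges weakly in $X$ and uniformly to some $u$.

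Comparison with $v\in C_c^\infty(\Omega)$ and lower semicontinuity give $\Psi_\lambda(u)\le\Psi_\lambda(v)$. By density, $u$ minimizes $\Psi_\lambda$. But $\|u-w\|_\infty\ge\eta$, contrary to (ii). □

In particular, being pinned on $J$ is an open condition in $\mathcal C$.

*Proof of Theorem 4.1.* Fix $h\in\mathcal C$ and $\varepsilon>0$. Apply Corollary 2.6 at each point of $I$, with error less than $\varepsilon/2$, and use uniform continuity and compactness. We obtain compact intervals $J_1,\dots,J_\ell$ covering $I$, functions $w_j\in X\cap C(\overline\Omega)$ with $q_j=-\Delta_pw_j\in L^\infty$, and $\eta_0>0$ such that

$$
\big|\lambda|s|^{p-2}s+h(x,s)-q_j(x)\big|<\varepsilon\tag{4.1}
$$

for $\lambda\in J_j$, almost every $x$, and $|s-w_j(x)|\le\eta_0$.

Starting from $\rho_0=0$, we construct $\rho_j\in\mathcal C$ with $|\rho_j|\le\varepsilon$ such that $h+\rho_j$ is pinned on each of $J_1,\dots,J_j$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\sigma(y)=\max(-1,\min(1,2y))$. For $0<\eta\le\eta_0$ define

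$$
\rho_j(x,s)=(1-\chi(y))\,\rho_{j-1}(x,s)-\varepsilon\chi(y)\sigma(y),\qquad y=\frac{s-w_j(x)}{\eta}.
$$

Then $|\rho_j|\le\varepsilon$. The difference $\rho_j-\rho_{j-1}$ is bounded by $2\varepsilon$, and its primitive in $s$ is bounded by $8\varepsilon\eta$. By Lemma 4.2, pinning on the earlier intervals persists when $\eta$ is small.

For $J_j$, let $\bar s$ be the point of $[w_j(x)-\eta,w_j(x)+\eta]$ nearest to $s$, and put

$$
g(\lambda,x,s)=\lambda|\bar s|^{p-2}\bar s+(h+\rho_j)(x,\bar s).
$$

Property (i) holds. By (4.1), we have $g<q_j$ when $s\ge w_j+\eta/2$, and $g>q_j$ when $s\le w_j-\eta/2$. A minimizer $u$ satisfies

$$
-\Delta_pu+\Delta_pw_j=g(\lambda,x,u)-q_j.
$$

Test this equation with $(u-w_j-\eta/2)^+$ and with $(w_j-u-\eta/2)^+$. Monotonicity of $-\Delta_p$ gives $|u-w_j|\le\eta/2$. Thus (ii) holds, and the induction is complete.

The function $h+\rho_\ell$ is within $\varepsilon$ of $h$. It has a neighbourhood in $\mathcal C$ on which (1.1) is solvable for all $\lambda\in I$. This proves the first assertion. Since $\Lambda$ is closed, its complement is a countable union of compact sets, and Baire's theorem gives the second. □

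## 5. THE CASE $\lambda=\lambda_1$ AND SHARPNESS

The following standard computation shows that an exceptional set is necessary for every $p$.

**Proposition 5.1.** *Suppose $h\ge b>0$. Then (1.1) has no solution at $\lambda_1$. For $\lambda<\lambda_1$, every solution satisfies*

$$
(\lambda_1-\lambda)\|u\|_p^{p-1}\ge cb,
$$

*where $c=c(p,\Omega)>0$.*

*Proof.* Let $u$ be a solution with $\lambda\le\lambda_1$. Testing with $u^-$ shows that $u\ge0$. Let $\varphi_1\in M$ be the positive principal eigenfunction. Test with $\varphi_1^p/(u+\delta)^{p-1}$, use Picone's inequality [3], and let $\delta\to0$. We find that $u>0$ almost everywhere and, by Hölder's inequality,

$$
\lambda_1-\lambda\ge b\int\varphi_1^pu^{1-p}\ge b\,\|\varphi_1\|_1^p\,\|u\|_1^{1-p}.
$$

Both assertions follow. □

For such $h$, the set $E_\varepsilon$ contains an interval of length proportional to $\varepsilon$. So the order of (2.2) in $\varepsilon$ is optimal, and $\lambda_1$ must be excluded in Theorem 4.1.

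**Remark 5.2.** When $p=2$, no point of $\Lambda$ can be omitted from Theorem 4.1. If $h$ is uniformly close to an eigenfunction $\varphi_k(x)$, testing with $\varphi_k$ rules out a solution at $\lambda_k$. The first assertion of Theorem 3.1 also fails at each eigenvalue, since the range is then a proper closed subspace.

When $p\ne2$, the range has nonempty interior at every eigenvalue, so no linear orthogonality condition can be necessary for solvability. At the eigenvalues outside $\Lambda$ found in [6], the range contains an open dense set.
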